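# On the Oracle Complexity of Sign-Sparse Optimization: What Ranking Recovers from Discarded Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-sparse optimizers rank the coordinates of a gradient, keep the top $k$ signs, and discard the rest. We determine what this costs on $L$-smooth nonconvex objectives in dimension $d$ with initial gap $\Delta$. After $T$ queries, the best squared gradient norm that a deterministic algorithm can guarantee lies between $2AL\Delta/(2T+A)$ and $2AL\Delta/(T+A)$, where $A=\max\{k,d/k\}$. The best budget is therefore $k=\sqrt d$. Up to this budget, revealing the retained magnitudes improves the guarantee by at most a factor of two. Revealing the complete signed ranking, still without magnitudes, lowers $A$ to $\frac14\ln d+O(1)$. The same constant governs robustness: a small gradient bias is amplified by about $\sqrt A$, even for randomized algorithms with unlimited queries. The main lower bound places an electrical network on the query points.

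## 1 Introduction

Sign descent moves every coordinate by the same amount (Bernstein et al. 2018). Mrabah et al. (2026) apply this rule to 0.1% of the coordinates of CLIP. Their optimizer, DynSignSparseSGD, rests on an empirical observation. Few-shot gradient magnitudes make poor step sizes, but their order is informative.

Their analysis bounds the progress of one update rule, in a norm that changes with the density. It does not measure how much the order is worth. We ask the following question: *if an optimizer sees gradient magnitudes only through their ranking, how much slower than gradient descent must it be?* An answer requires a lower bound for all algorithms. An algorithm could store its observations, probe nearby points, and try to infer magnitudes from sign changes.

We show that one explicit number, the *overhead* $A$, answers the question for deterministic algorithms. Reaching gradient norm $\epsilon\le\sqrt{L\Delta}$ takes $\Theta(AL\Delta/\epsilon^2)$ queries. Table 1 lists its values.

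| Information kept from each gradient | Overhead $A$ |
|---|---|
| All signs | $d$ |
| Top-$k$ signs | $\max\{k,d/k\}$ |
| Top-$k$ entries with exact magnitudes | $d/k$ |
| Top-$k_r$ signs in each tensor of size $d_r$ | $\sum_r\max\{k_r,d_r/k_r\}$ |
| Top signs at the best $m\le\ln d$ budgets | $\Theta(m\,d^{1/(2m)})$ |
| Top-$k$ signs and their order | $\Theta(d/k+\ln k)$ |
| All signs and their order | $\frac14\ln d+O(1)$ |

*Table 1: Cost relative to exact gradients (Proposition 1 and Theorem 2).*

**Contributions.** **(1)** We determine the deterministic minimax error of every oracle in Table 1 within a factor of two, for all $d$ and $T$. A state-free update attains the upper bound. **(2)** We show that a small gradient bias of norm $\sigma$ causes a minimax error floor between roughly $\sqrt{A-1}\,\sigma$ and $(\sqrt A+1)\sigma$. **(3)** We show that randomization cannot improve the top-$k$ rate when $k\le\sqrt d$, and cannot remove the polynomial dependence on $d$ for any single budget.

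## 2 Related Work

**Sign-based and sparse optimization.** Balles, Pedregosa, and Le Roux (2020) study sign descent as steepest descent in a non-Euclidean norm. Basu et al. (2019) and Park and Lee (2023) analyze top-$k$ signs in distributed learning. Magnússon et al. (2018) control quantized descent through a covering angle, and our upper bounds use this standard principle. QSGD (Alistarh et al. 2017) also pairs $\sqrt d$ coordinates with a $\sqrt d$ slowdown, but samples them using numerical magnitudes. The weights $\sqrt j-\sqrt{j-1}$ used below define the classical Lorentz $\ell_{2,1}$ norm.

**Lower bounds.** Tao, Yu, and Zhang (2026) prove lower bounds for the SignSGD and SGD iterations. Huang et al. (2022) treat zero-respecting algorithms and choose a worst-case compressor. Our bounds fix the compressor and allow arbitrary queries. The closest result is due to Chewi, Bubeck, and Salim (2023). They prove an $\Omega(L\Delta/\epsilon^2)$ deterministic bound in one dimension by returning the same derivative at every query. Drori and Shamir (2020) also keep the gradient constant along a trajectory. Zhou, Liu, and Suzuki (2026) prove $\Omega(L\Delta/\epsilon^2)$ for randomized algorithms in dimension seven. These exact-gradient bounds apply to our oracles but miss the factor $A$, which can be as large as $d$.

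**Tools.** The log-determinant program in Lemma 3 is known from graph learning (Egilmez, Pavez, and Ortega 2017). Its trace identity is due to Foster (1949). The smooth extension in Proposition 2 follows Azagra, Le Gruyer, and Mudarra (2018). The exponential perturbations in Lemma 4 follow Kalai and Vempala (2005). To our knowledge, their use for these oracles and the resulting lower bounds are new.

## 3 Proposed Rank-Weighted Sign Descent

**Setup and notation.** All norms are Euclidean. Let $\mathcal F_d(L,\Delta)$ contain the functions $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. The coordinates are partitioned into blocks $\mathcal I_r$ of sizes $d_r$. As in Mrabah et al., $Q_k(v)$ equals $\operatorname{sgn}(v)$ on the $k$ largest magnitudes and zero elsewhere. Ties are broken by index. We write $|v|_{(j)}$ for the $j$th largest magnitude.

**Step I: ordinal observation.** Each block has a nonempty set of budgets $\mathcal K_r\subseteq\{1,\dots,d_r\}$. For a gradient $g$, the oracle returns

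$$\mathcal O(g)=\big(Q_k(g_{\mathcal I_r})\big)_{r,\;k\in\mathcal K_r}.$$

One budget per block gives the observation of DynSignSparseSGD. Taking all budgets gives the signs and the complete ranking.

**Step II: rank-weighted update.** Consider a block of size $n$ with budgets $\mathcal K$. A vector $w\in\mathbb R^n$, extended by $w_{n+1}=0$, is *admissible* if

$$w_k=w_{k+1}\quad(k\notin\mathcal K),\qquad W(j):=\sum_{i\le j}w_i\ge\sqrt j\quad(1\le j\le n).$$

Thus $w$ is constant on each *group* of ranks between consecutive budgets, starting from rank 1. It vanishes on the *tail* after the last budget. The overhead is

$$A(n,\mathcal K)=\min_{w\text{ admissible}}\|w\|^2,\qquad A=\sum_rA(d_r,\mathcal K_r)\ge1.$$

Using the unique minimizer $w$ of each block, define

$$U(g)_{\mathcal I_r}=\sum_{k\in\mathcal K_r}(w_k-w_{k+1})\,Q_k(g_{\mathcal I_r}).$$

The coordinate of rank $j$ receives its sign multiplied by $w_j$.

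> **Algorithm 1: Rank-weighted sign descent**
>
> **Require:** step $\lambda$, horizon $T$, initial point $\Theta_0=0$.
>
> For $t=0,\dots,T-1$, observe $\mathcal O(g_t)$ for the gradient $g_t$ at $\Theta_t$, and set $\Theta_{t+1}=\Theta_t-\lambda U(g_t)$.

With one block and one budget, this is DynSignSparseSGD. With one budget in each of several blocks, it adds the fixed multiplier $\max\{1,\sqrt{d_r}/k_r\}$ to block $r$.

## 4 Results and Discussion

**Protocol.** A deterministic algorithm starts at $\Theta_0=0$. It chooses $\Theta_{t+1}$ as an arbitrary function of the answers $\mathcal O(\nabla F(\Theta_s))$, $s\le t$. A randomized algorithm makes $T$ adaptive queries and returns one point $\widehat\Theta$. The minimax errors over $F\in\mathcal F_d(L,\Delta)$ are

$$\mathcal E^{\rm det}_T=\inf_{\rm alg}\sup_F\min_{0\le t\le T}\|\nabla F(\Theta_t)\|,\qquad \mathcal E^{\rm rand}_T=\inf_{\rm alg}\sup_F\mathbb E\|\nabla F(\widehat\Theta)\|.$$

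**Main comparison.** For every partition, every choice of budgets, and every $T\ge0$, Theorem 2 gives

$$\boxed{\;\frac{2AL\Delta}{2T+A}\;\le\;\big(\mathcal E_T^{\rm det}\big)^2\;\le\;\frac{2AL\Delta}{T+A}.\;}\tag{1}$$

Algorithm 1 attains the upper bound. Unlimited memory and arbitrary deterministic probing can improve it by at most a factor of two.

**Effect of sign and sparsity.** For one block, top-$k$ signs cost $\max\{k,d/k\}$, while top-$k$ entries with exact magnitudes cost $d/k$. The two overheads coincide exactly when $k\le\sqrt d$. Beyond this point, keeping more signs makes the best deterministic algorithm slower. The larger support conceals which coordinates carry the gradient.

**Ranking replaces magnitudes.** One budget costs at least $\sqrt d$. Two suitable budgets cost $\Theta(d^{1/4})$, and the full ranking costs at most $\frac14\ln d+\frac54$. For $d=1.2\times10^8$, the best single budget has overhead about $11{,}000$. The full ranking has overhead below $6$. Ternary updates can retain much of this gain. DynSignSparseSGD with a suitable random budget has overhead $O(\ln^2d)$ (Corollary 1). Its coordinate step follows the $k^{-1/2}$ law proposed by Mrabah et al.

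**Selection scope.** The best density in a tensor is $d_r^{-1/2}$, up to rounding. The attention and MLP matrices of CLIP ViT-B/16 have between $512^2$ and $768\cdot3072$ entries. This gives densities from 0.065% to 0.195%, a range containing the 0.1% used by Mrabah et al. We do not claim that a worst-case bound explains their accuracy. In particular, one global budget $\sum_rk_r$ never has larger overhead than tensor-wise budgets, whereas their experiments favor tensor-wise selection.

**Bias and randomization.** A reused few-shot sample gives a biased population gradient. Theorems 1 and 3 show that the oracle amplifies a small worst-case bias by about $\sqrt A$. With exact gradients, Theorems 1 and 4 give $\mathcal E_T^{\rm rand}=\Theta(\sqrt{AL\Delta/T})$ for one budget $k\le\sqrt d$, when $d\ge64$ and $T\ge A$. Theorem 5 covers every budget. For a small absolute constant $c$, accuracy $c\sqrt{L\Delta/\ln d}$ requires $\Omega(d^{1/4})$ randomized queries with any single budget. The full ranking needs only $O(\ln^2d)$.

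**Limitations.** The results are worst-case statements about Euclidean stationarity, and we report no experiments. The oracle gives no function values. It also excludes momentum and error feedback applied *before* compression, since these use numerical magnitudes. For randomized algorithms with exact gradients, our bounds do not match for $k\gg\sqrt d$, for the full ranking, or for many blocks.

**Conclusion.** The cost of discarding magnitudes depends on how much of their order is kept. One threshold leaves a polynomial dependence on dimension. The complete order leaves a logarithmic one, and no deterministic algorithm removes that logarithm.

# Supplementary Material

## A Geometry of Ordinal Observations

### A.1 Rank weights

**Lemma 1 (Alignment).** For every $g$, we have $\|U(g)\|^2\le A$ and $\langle g,U(g)\rangle\ge\|g\|$.

*Proof.* The first claim follows from the definition of $U$. In one block, put $v_j=|g|_{(j)}$ and $v_{n+1}=0$. Let $\mathbf 1_j$ be the indicator of the first $j$ coordinates. Then $v=\sum_j(v_j-v_{j+1})\mathbf 1_j$, so

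$$\|v\|\le\sum_j(v_j-v_{j+1})\sqrt j\le\sum_j(v_j-v_{j+1})W(j)=\sum_jw_jv_j.$$

Sum over blocks and use $\sum_r\|g_{\mathcal I_r}\|\ge\|g\|$. ∎

Let $\omega_j=\sqrt j-\sqrt{j-1}$ and $B_n=\sum_{j\le n}\omega_j^2$. Since $\frac1{4j}\le\omega_j^2\le\frac1{4(j-1)}$ for $j\ge2$,

$$\tfrac14\ln n\le B_n\le\tfrac14\ln n+\tfrac54.$$

**Proposition 1 (Values of the overhead).**

1. $A(n,\{k\})=\max\{k,n/k\}$.
2. $A(n,\{1,\dots,n\})=B_n$, with minimizer $w_j=\omega_j$.
3. $\max\{B_k,n/k\}\le A(n,\{1,\dots,k\})\le B_k+n/k$.
4. If $1\le m\le\ln n$, then $\frac1{13}m\,n^{1/(2m)}\le\min_{|\mathcal K|=m}A(n,\mathcal K)\le m\lceil n^{1/(2m)}\rceil$.

*Proof.* (1) Here $W(j)=w_1\min\{j,k\}$. Admissibility is equivalent to $w_1\ge\max\{1,\sqrt n/k\}$.

(2) The sequence $\omega$ is positive and decreasing. For any admissible $w$ and any $k\le n$, summation by parts gives $\sum_{j\le k}w_j\omega_j\ge B_k$. Cauchy–Schwarz gives $\|w\|^2\ge B_k$. For $k=n$, the choice $w_j=\omega_j$ attains equality.

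(3) The preceding bound and $W(k)=W(n)\ge\sqrt n$ give the lower bound. The weights $w_j=\max\{\omega_j,\sqrt n/k\}$, $j\le k$, give the upper bound.

(4) Let $q=\lceil n^{1/(2m)}\rceil$. For $1\le l\le m$, set $w_j=q^{1-l}$ when $q^{2l-3}<j\le\min\{n,q^{2l-1}\}$. Set all other weights to zero. For $j\le n$ with $q^{2l-2}\le j\le q^{2l}$, monotonicity gives

$$W(j)\ge q^{1-l}\min\{j,q^{2l-1}\}\ge\sqrt j.$$

These intervals cover all ranks. The construction uses at most $m$ budgets and has $\|w\|^2\le mq$. Adding budgets cannot increase the overhead.

For the lower bound, take budgets $k_1<\dots<k_m$ and their minimizer $w$. Let $y_l=W(k_l)\ge\sqrt{k_l}$, and let $E_l$ be the sum of $w_j^2$ over group $l$. Since $w_1\ge1$, we have $y_1\le E_1$. For $l\ge2$, put $j=\lceil4y_{l-1}^2\rceil$, so $k_{l-1}<j\le5y_{l-1}^2$.

- If $k_l<j$, then $y_l-y_{l-1}\le\sqrt{k_lE_l}\le2y_{l-1}\sqrt{E_l}$.
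- Otherwise, $j$ lies in group $l$. The bounds $W(j)\ge\sqrt j\ge2y_{l-1}$ force $w_j\ge1/(2\sqrt j)$. Hence $y_l-y_{l-1}=E_l/w_j\le5y_{l-1}E_l$.

In both cases, $y_l\le(2+5E_l)y_{l-1}$. The AM–GM inequality gives

$$\sqrt n\le y_m\le\big(2+5\|w\|^2/m\big)^m.$$

Finally, $m\le\ln n\le4B_n\le4\|w\|^2$. Therefore $m\,n^{1/(2m)}\le13\|w\|^2$. ∎

### A.2 Indistinguishable gradients

Number the coordinates within each block. Call those up to the last budget the *head*. Let $C\subseteq\mathbb R^d$ be the closed convex cone defined in every block by

$$v_i\ge0\ \text{ on the head},\qquad v_i\ge|v_j|\ \text{ whenever }i\le k<j\text{ for some }k\in\mathcal K_r.$$

Let $v^\circ$ equal $(d_r,d_r-1,\dots,1)$ in block $r$, and put $o^\circ=\mathcal O(v^\circ)$. Adding a positive multiple of $v^\circ$ makes every defining inequality strict. Thus

$$\mathcal O(v+\zeta v^\circ)=o^\circ\qquad(v\in C,\ \zeta>0).\tag{2}$$

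Let $w$ now concatenate the blockwise minimizers, and put $\bar a=w/A$. Then $\|\bar a\|^2=1/A$.

**Lemma 2 (A spread distribution with one answer).**

1. There are unit vectors $a_1,\dots,a_N\in C$, with $N\le d+1$, whose convex hull contains $\bar a$ and which satisfy $\langle a_j,\bar a\rangle=1/A$.
2. There is a finitely supported random unit vector $a\in C$ with $\mathbb E[aa^\top]\preceq I/A$.

*Proof.* Let $b$ be the minimum-norm point in the convex hull of the unit vectors of $C$. For $v\in C$, sorting by magnitude only requires permutations within groups and within tails. The calculation in Lemma 1 therefore gives $\langle w,v\rangle\ge\|v\|$. Hence $\langle w,b\rangle\ge1$ and $\|b\|^{-2}\le A$.

Optimality of $b$ gives $\langle b,v\rangle\ge\|b\|^2\|v\|$ on $C$. The cone is invariant under permutations within a group and sign changes in a tail. By uniqueness, $b$ is constant on groups and zero on tails. Testing with the prefix indicators of each block shows that $b/\|b\|^2$ is admissible in every block. Its squared norm is at most $A$, so it equals $w$. Thus $b=\bar a$.

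By Carathéodory's theorem, $\bar a=\mathbb Ea$ for a random unit vector $a\in C$ with at most $d+1$ values. The inequality $\langle a,\bar a\rangle\ge1/A$ is an equality on average. It is therefore an equality at every value. This proves (1).

Now multiply the tail coordinates of $a$ by independent uniform signs. This preserves both $\mathbb Ea$ and $\langle a,\bar a\rangle$. Let $z$ be supported on the heads, where $a$ is nonnegative. A head coordinate with $\bar a_i=0$ has $a_i=0$ and can be omitted. Cauchy–Schwarz gives

$$\mathbb E\langle a,z\rangle^2\le\mathbb E\Big[\langle a,\bar a\rangle\sum_{i\in{\rm heads}}\frac{a_iz_i^2}{\bar a_i}\Big]\le\frac{\|z\|^2}{A}.$$

Every off-diagonal second moment involving a tail coordinate vanishes. A tail coordinate $j$ also satisfies $|a_j|\le a_i$ for a head coordinate $i$ of its block. Hence $\mathbb Ea_j^2\le\mathbb Ea_i^2\le1/A$. This proves (2). ∎

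## B Convergence Analysis

**Theorem 1 (Descent with inexact gradients).** Suppose that $\mathbb E\|g_t-\nabla F(\Theta_t)\|\le\sigma$ for all $t<T$, where $T\ge1$. Run Algorithm 1 with $\lambda=\sqrt{2\Delta/(LAT)}$, and draw $\widehat\Theta$ uniformly from $\Theta_0,\dots,\Theta_{T-1}$. Then

$$\mathbb E\|\nabla F(\widehat\Theta)\|\le\sqrt{2AL\Delta/T}+(\sqrt A+1)\sigma.$$

*Proof.* Write $h_t=\nabla F(\Theta_t)$. Lemma 1 and smoothness give

$$\langle h_t,U(g_t)\rangle\ge\|h_t\|-(\sqrt A+1)\|g_t-h_t\|,$$

$$F(\Theta_{t+1})\le F(\Theta_t)-\lambda\langle h_t,U(g_t)\rangle+\tfrac12LA\lambda^2.\tag{3}$$

Take expectations, sum over $t$, and divide by $\lambda T$. ∎

**Corollary 1 (Ternary updates with a random budget).** Take one block, with $w_k=\omega_k$ for $k\le d$ and $w_{d+1}=0$. Draw $k_t$ independently of $g_t$ and the past, with $\Pr(k_t=k)=(w_k-w_{k+1})\sqrt k/B_d$. Under the noise condition of Theorem 1, the update

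$$\Theta_{t+1}=\Theta_t-\sqrt{2\Delta/(LTk_t)}\;Q_{k_t}(g_t)$$

satisfies $\mathbb E\|\nabla F(\widehat\Theta)\|\le B_d\sqrt{2L\Delta/T}+(\sqrt{B_d}+1)\sigma$.

*Proof.* Summation by parts shows that the probabilities sum to one. The vector $B_dQ_{k_t}(g_t)/\sqrt{k_t}$ has conditional mean $U(g_t)$ and squared norm at most $B_d^2$. Repeat the preceding proof with this vector, replacing $A$ by $B_d^2$ in the step and in the last term of (3). ∎

## C Deterministic Lower Bound

### C.1 An electrical network on the queries

We use the fact that effective resistance is a metric on a connected graph with nonnegative conductances (Klein and Randić 1993).

**Lemma 3 (Query network).** Let $x_0,\dots,x_n\in\mathbb R^d$ be distinct. There are a metric $R_{st}$ on the indices and a matrix $M\succeq0$ with $\operatorname{tr}M=n$ such that, for all $s,t$ and $g\in\mathbb R^d$,

$$R_{st}\le\|x_s-x_t\|^2,\qquad\langle g,x_s-x_t\rangle^2\le(g^\top Mg)\,R_{st}.$$

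*Proof.* For $n=0$, take $M=0$. Otherwise, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, let $e_0=0$, and put $b_{st}=e_s-e_t$. Conductances $c_{st}\ge0$ define the grounded Laplacian $\Lambda(c)=\sum_{s<t}c_{st}b_{st}b_{st}^\top$. Maximize

$$\ln\det\Lambda(c)-\sum_{s<t}c_{st}\|x_s-x_t\|^2.$$

The objective is upper semicontinuous, is finite for positive $c$, and tends to $-\infty$ as $\|c\|\to\infty$. A maximizer exists and has $\Lambda\succ0$, so its graph is connected.

Let $R_{st}=b_{st}^\top\Lambda^{-1}b_{st}$ be the effective resistance. The partial derivative in $c_{st}$ is $R_{st}-\|x_s-x_t\|^2$. At the maximizer it is nonpositive, and it vanishes when $c_{st}>0$. This gives the first inequality. Set

$$M=\sum_{s<t}c_{st}(x_s-x_t)(x_s-x_t)^\top.$$

Then $\operatorname{tr}M=\sum_{s<t}c_{st}R_{st}=\operatorname{tr}(\Lambda^{-1}\Lambda)=n$.

Define $\phi\in\mathbb R^n$ by $\phi_t=\langle g,x_t-x_0\rangle$. Then $b_{st}^\top\phi=\langle g,x_s-x_t\rangle$ and $\phi^\top\Lambda\phi=g^\top Mg$. Cauchy–Schwarz gives the second inequality. ∎

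### C.2 A common gradient at all queries

**Proposition 2 (Cost of a common gradient).** For any points $\Theta_0=0,\Theta_1,\dots,\Theta_T$, there is $M\succeq0$ with $\operatorname{tr}M\le T$ and the following property. For every $g\in\mathbb R^d$, some $F$ with $L$-Lipschitz gradient satisfies

$$\nabla F(\Theta_t)=g\quad(0\le t\le T),\qquad F(0)-\inf F\le\frac{g^\top Mg}{L}+\frac{\|g\|^2}{2L}.$$

*Proof.* Apply Lemma 3 to the distinct points $x_0=0,\dots,x_n$ among the $\Theta_t$. Put $E=g^\top Mg$ and

$$f_t=\max_s\Big\{\langle g,x_t-x_s\rangle-\tfrac L4R_{st}\Big\}.$$

Taking $s=t$ gives $f_t\ge0$. Lemma 3 gives $f_t\le\max_{u\ge0}(\sqrt{Eu}-Lu/4)=E/L$. The map $t\mapsto f_t-\langle g,x_t\rangle$ is a maximum of functions that are $L/4$-Lipschitz in the metric $R$. Therefore

$$|f_s-f_t-\langle g,x_s-x_t\rangle|\le\tfrac L4\|x_s-x_t\|^2.\tag{4}$$

Define $q_t^\pm(x)=f_t+\langle g,x-x_t\rangle\pm\frac L2\|x-x_t\|^2$. Since $\|x-x_s\|^2+\|x-x_t\|^2\ge\frac12\|x_s-x_t\|^2$, inequality (4) gives $q_s^-\le q_t^+$ for all $s,t$.

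Let $\Phi$ be the largest convex function below $\min_tq_t^++\frac L2\|\cdot\|^2$, and put $F=\Phi-\frac L2\|\cdot\|^2$. Complete the squares as $q_t^+(x)+\frac L2\|x\|^2=L\|x-z_t\|^2+\gamma_t$. With $p$ ranging over probability vectors, Jensen's inequality gives

$$\Phi(x)=\inf_{p,\ \sum_tp_ty_t=x}\sum_tp_t\big(L\|y_t-z_t\|^2+\gamma_t\big)=\min_p\Big\{L\Big\|x-\sum_tp_tz_t\Big\|^2+\sum_tp_t\gamma_t\Big\}.$$

This is a Moreau envelope of a closed convex function. Thus $\Phi$ is convex with $2L$-Lipschitz gradient. For $u=\nabla\Phi(x)-\nabla\Phi(y)$, cocoercivity gives $\|u\|^2\le2L\langle u,x-y\rangle$. Equivalently, $\|u-L(x-y)\|\le L\|x-y\|$. Hence $\nabla F$ is $L$-Lipschitz.

Each $q_s^-+\frac L2\|\cdot\|^2$ is an affine minorant of the function defining $\Phi$. Therefore $q_s^-\le F\le q_s^+$, which gives $F(x_s)=f_s$ and $\nabla F(x_s)=g$.

Finally, every $q_t^+$ is at least $-\|g\|^2/(2L)$. Thus $\frac L2\|\cdot\|^2-\|g\|^2/(2L)$ is also a convex minorant, and $F\ge-\|g\|^2/(2L)$. Combine this with $F(0)=f_0\le E/L$. ∎

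### C.3 The minimax bound

**Theorem 2 (Minimax error within a factor of two).** Inequality (1) holds for every oracle $\mathcal O$ and every $T\ge0$. It also holds with $A=d/k$ for the oracle that returns the top-$k$ entries with their exact values.

*Proof of the upper bound.* Put $\epsilon^2=2AL\Delta/(T+A)$ and $\lambda=\epsilon/(LA)$. Suppose that all $T+1$ gradients of Algorithm 1 have norm above $\epsilon$. By (3) and Lemma 1, each step decreases $F$ by more than $\epsilon^2/(2LA)$. Smoothness also gives $F(\Theta_T)-\inf F>\epsilon^2/(2L)$. Hence

$$\Delta>\frac{\epsilon^2(T+A)}{2LA}=\Delta,$$

a contradiction. With exact values, a step of size $1/L$ along the retained entries decreases $F$ by at least $(k/d)\|\nabla F\|^2/(2L)$. The same argument applies.

*Proof of the lower bound.* Fix an algorithm and answer $o^\circ$ to every query. This determines $\Theta_0,\dots,\Theta_T$ and the matrix $M$ of Proposition 2. Lemma 2 gives

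$$\mathbb E[a^\top Ma]\le\operatorname{tr}M/A\le T/A.$$

Some unit vector $a\in C$ therefore has $a^\top Ma\le T/A$. Fix $\eta>0$. By (2) and continuity, there is a unit vector $v$ with $\mathcal O(v)=o^\circ$ and $v^\top Mv\le T/A+\eta$. Apply Proposition 2 with

$$g=\epsilon v,\qquad\epsilon^2=\frac{L\Delta}{T/A+\eta+1/2}.$$

The resulting function belongs to $\mathcal F_d(L,\Delta)$. Its true answers at the queries all equal $o^\circ$, so the algorithm produces exactly these points. Every gradient there has norm $\epsilon$. Let $\eta\downarrow0$.

For exact values, fix $\zeta\in(0,1)$ and $\epsilon^2=L\Delta/(Tk/d+1/2)$. Let $a_i=1/\sqrt d$ for $i\le k$. Let the other entries be $\pm(1-\zeta)/\sqrt d$ with independent uniform signs. All vectors $\epsilon a$ give the same answer, and $\mathbb E[aa^\top]\preceq(k/d)I$. Feed this answer to the algorithm and choose $a$ with $a^\top Ma\le Tk/d$. Since $1-\zeta\le\|a\|\le1$, Proposition 2 with $g=\epsilon a$ proves the claim as $\zeta\downarrow0$. ∎

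## D Bias and Randomization

### D.1 The error floor

**Lemma 4 (A concealed convex objective).** Let $0<\delta<1/2$ and

$$0<\epsilon^2\le\frac{\delta L\Delta}{2\ln((d+1)/\delta)}.$$

There is a random convex $G\in\mathcal F_d(L,\Delta)$ with $\nabla G(x)+\epsilon\bar a\in C$ for all $x$. For each fixed $x$, this vector belongs to $\{\epsilon a_1,\dots,\epsilon a_N\}$ with probability at least $1-2\delta$.

*Proof.* Use the vectors of Lemma 2(1). For a probability vector $p$, write $a(p)=\sum_jp_ja_j$. For $\theta\in\mathbb R_+^N$, define

$$G_\theta(x)=\max_p\Big\{\epsilon\langle a(p),x\rangle+\langle p,\theta\rangle-\frac{\epsilon^2}{2L}\|a(p)\|^2\Big\}-\epsilon\langle\bar a,x\rangle.$$

In the variable $\epsilon a(p)$, the maximum is the conjugate of a closed $1/L$-strongly convex function. Thus $G_\theta$ is convex with $L$-Lipschitz gradient. For any maximizer $p^*$, we have $\nabla G_\theta(x)+\epsilon\bar a=\epsilon a(p^*)\in C$.

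Choosing $a(p)=\bar a$ gives $G_\theta\ge-\epsilon^2/(2LA)$. Every $p$ has $\|a(p)\|^2\ge1/A$, so $G_\theta(0)-\inf G_\theta\le\max_j\theta_j$.

Fix $x$, and put $s_j=\epsilon\langle a_j,x\rangle+\theta_j$ and $h=2\epsilon^2/L$. At vertex $j$ of the simplex, the derivative of the concave objective toward vertex $i$ is

$$s_i-s_j+\frac{\epsilon^2}L\langle a_j,a_j-a_i\rangle\le s_i-s_j+h.$$

Vertex $j$ is therefore optimal if $s_j$ exceeds every other score by at least $h$.

Draw the $\theta_j$ as independent exponential variables with mean $\mu=\Delta/\ln((d+1)/\delta)$. For every real $u$, we have $\Pr(\theta_j>u+h)\ge e^{-h/\mu}\Pr(\theta_j>u)$. Condition on the other scores and sum over $j$. The leader has margin at least $h$ with probability at least $e^{-h/\mu}\ge1-\delta$.

Also, $\Pr(\max_j\theta_j>\Delta)\le\delta$. On this exceptional event, replace $\theta$ by zero. The resulting $G=G_\theta$ has all the stated properties. ∎

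**Theorem 3 (Unavoidable bias amplification).** Let $0<\delta<1/2$ and $0<A\sigma^2\le\delta L\Delta/(2\ln((d+1)/\delta))$. Suppose that the oracle returns $\mathcal O(\nabla F(x)+e)$ for a fixed vector $e$. Every randomized algorithm, with any number of queries, satisfies

$$\sup_{F,\ \|e\|\le\sigma}\mathbb E\|\nabla F(\widehat\Theta)\|\ge(1-2\delta)\sqrt{A-1}\,\sigma.$$

The supremum can be restricted to convex $F\in\mathcal F_d(L,\Delta)$.

*Proof.* Take $0<\epsilon<\sqrt A\,\sigma$ and $F=G$ from Lemma 4. Let $e=\epsilon\bar a+\zeta v^\circ$, with $\zeta>0$ small enough that $\|e\|\le\sigma$. By (2), the oracle returns $o^\circ$ everywhere. Thus $\widehat\Theta$ is independent of $G$. With probability at least $1-2\delta$, some $j$ satisfies

$$\|\nabla G(\widehat\Theta)\|=\epsilon\|a_j-\bar a\|=\epsilon\sqrt{1-1/A}.$$

Average over $G$ and let $\epsilon\uparrow\sqrt A\,\sigma$. ∎

### D.2 Randomized algorithms with exact gradients

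We use Corollary 8 of Zhou, Liu, and Suzuki (2026), in the Lipschitz case and dimension seven. It provides absolute constants $c_1,c_2>0$ with the following property. Let $0<\epsilon\le c_2\sqrt{L\Delta}$. Suppose that a randomized algorithm makes at most $q$ value-and-gradient queries and, for every $H\in\mathcal F_7(L,\Delta)$, returns a point with $\|\nabla H\|<\epsilon$ with probability at least $1/2$. Then $q\ge c_1L\Delta/\epsilon^2$.

**Theorem 4 (Randomized bound for small budgets).** There is an absolute $c>0$ such that, for one block with one budget $k\le d/8$ and every $T\ge d/k$,

$$\mathcal E_T^{\rm rand}\ge c\sqrt{\frac{dL\Delta}{kT}}.$$

This remains true when the retained magnitudes are revealed.

*Proof.* It suffices to treat revealed magnitudes. Split the first $7k$ coordinates into seven sets of size $k$. Let $y(x)\in\mathbb R^7$ contain their coordinate sums divided by $\sqrt k$. Let $z(x)$ be the sum of the remaining coordinates divided by $\sqrt{d-7k}$. The map $(y,z)$ has orthonormal rows.

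Running the algorithm on $H(y(x))$ simulates $T$ gradient queries to $H$. Apply the cited result to the procedure that returns the best of these queries. For a small absolute $c_0\le1$, put $\epsilon_0=c_0\sqrt{L\Delta/T}$. Then some $H\in\mathcal F_7(L,\Delta/2)$ has $\|\nabla H\|\ge\epsilon_0$ at all queries with probability at least $1/2$. Call this event $S$.

Put $\epsilon=\frac18\epsilon_0\sqrt{d/k}\le\sqrt{L\Delta}$. Let $\Psi_\pm'(z)$ be $Lz\pm\epsilon$ clipped to $[-\epsilon,\epsilon]$. Each $\Psi_\pm$ has initial gap $\epsilon^2/(2L)\le\Delta/2$. Hence

$$F_\pm(x)=H(y(x))+\Psi_\pm(z(x))\in\mathcal F_d(L,\Delta).$$

On $S$, each simulated query has $k$ gradient entries among the first $7k$ with magnitude at least $\epsilon_0/\sqrt{7k}$. The entries contributed by $\Psi_\pm$ have magnitude at most $\epsilon\sqrt{8/d}=\epsilon_0/\sqrt{8k}$. They are never selected. With the same random seed, both $F_+$ and $F_-$ therefore reproduce the simulated answers and output on $S$.

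For every $z$, one of $|\Psi_+'(z)|$ and $|\Psi_-'(z)|$ equals $\epsilon$. One of the two objectives thus has expected output gradient norm at least $\epsilon/4$. ∎

The last theorem replaces the bias in Theorem 3 by a periodic ramp. Such ramps appear in the one-dimensional randomized bound of Chewi, Bubeck, and Salim.

**Theorem 5 (Randomized bound for all budgets).** For every oracle $\mathcal O$ and every $T\ge0$,

$$\mathcal E_T^{\rm rand}\ge\frac{\sqrt{L\Delta}}{32}\min\Big\{\frac{\sqrt A}{4(T+1)},\ \frac1{\sqrt{\ln(8d+8)}}\Big\}.$$

*Proof.* Let $\epsilon$ be four times the right-hand side. Lemma 4 applies with parameters $L/2$, $\Delta/2$, and $\delta=1/8$. Let $G$ be the resulting function. Put $e=\epsilon\bar a+\zeta v^\circ$, where $\zeta\|v^\circ\|=\epsilon/(2\sqrt A)$. Then $\beta=\|e\|$ lies in $(0,2\epsilon/\sqrt A]$.

Set $P=\Delta/(2\beta)$ and $b=2\sqrt{\Delta/L}$. Then

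$$\frac bP=\frac{4\beta}{\sqrt{L\Delta}}\le\frac1{4(T+1)}.$$

Let $\tau\ge0$ be $P$-periodic, with one triangular pulse of base $b$ and slopes $\pm L/2$ per period. Give it a uniform phase, independent of $G$. Each pulse has area $Lb^2/8=\beta P$. An antiderivative $H$ of $\beta-\tau$ is therefore periodic. Since $H'\le\beta$, its oscillation is at most $\beta P=\Delta/2$. Consequently,

$$F(x)=G(x)+H(\langle e/\beta,x\rangle)\in\mathcal F_d(L,\Delta).$$

Outside the pulses, $\nabla F=\nabla G+e$, and the oracle returns $o^\circ$.

Fix the random seed and simulate the algorithm with constant answer $o^\circ$. Its $T$ queries and its output all miss the pulses with probability at least $3/4$. On this event, the true run equals the simulation. By Lemma 4 and a union bound, with probability at least $1/2$ the output gradient is $\epsilon a_j+\zeta v^\circ$ for some $j$. Its norm is at least $\epsilon/2$. Averaging over the seed and $F$ gives the lower bound $\epsilon/4$. ∎
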